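# A cutting plane method with complete updating of immersive sets at bounded intervals and with the optimal order of deterministic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting plane methods with complete updating periodically throw away all accumulated planes. The convergence theorem of Zabotin and Kazaeva for such a method bounds neither the error nor the number of planes between two updates. We consider the minimization of a convex function on a closed convex subset of $\mathbb R^n$. The solution set is assumed nonempty and bounded, and an interior point of the epigraph is given. A step consists in intersecting a ray with the boundary of the epigraph and constructing a support plane there. We propose a deterministic method which, after at most $O(n\ln(n+1))$ steps, discards everything except one point. It attains relative accuracy $\varepsilon\le 1/2$ in $O(n\ln(n\kappa/\varepsilon))$ steps, where $\kappa$ bounds an affine invariant asymmetry of the starting point. For large $n$, $\kappa\ge5$ and $\varepsilon\le1/5$, no deterministic method using such steps has a better worst-case order, even if it keeps all its planes. The interval between updates also has the least possible order among deterministic cycles that reduce the gap by a fixed factor and preserve a bound on the asymmetry.

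## 1. Introduction

Nonsmooth convex programs are often solved by immersing the feasible set or the epigraph in polyhedra, which are refined by support planes (e.g., [1, 2]). The auxiliary problems then grow at every step, so rules for dropping planes are needed (e.g., [2, 3]).

Zabotin and Kazaeva [4] justified the most radical rule, complete updating. In their method a trial point is joined to a fixed interior point, and a support plane is drawn where the segment leaves the epigraph of a penalized objective. All planes are dropped once the trial point is close enough to that boundary point. Their main result [4, Theorem 2] says that the limit points of the iterates recorded at the updates are solutions. However, each update returns to the same initial set and the same interior point, while the tolerance tends to zero. No bound is obtained on the number of planes between updates or on the rate of convergence.

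Other methods resolve these questions in part. Rates with a bounded number of planes are known for level and bundle methods. They are sublinear in general [5], and linear under additional assumptions such as strong convexity or piecewise smoothness, with constants depending on the problem [6, 7]. The methods of centers of gravity, inscribed ellipsoids and volumetric centers [8–10] attain the optimal rate on all convex problems, but they maintain a localizing polyhedron throughout the process. Interior point methods recover the local geometry from the current point, and their estimates involve the asymmetry of the start, but they require a self-concordant barrier [11].

Here we show that complete updating at bounded intervals is compatible with the optimal rate, without smoothness or growth conditions. We keep the construction of cuts from [4], choose the trial points differently, and move the interior point at each update so that it becomes and stays well centered. An adequate polyhedron can be rebuilt from such a point in $2(n+1)$ steps, however elongated the level sets are. We also prove a matching lower bound. In particular, order $n\ln n$ steps are necessary for a fixed accuracy even when the objective is linear and one starts at the center of a symmetric feasible set. To our knowledge, both this bound and the optimal rate with only one retained point are new.

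Several tools are borrowed. Step 1 below is a polar form of the volume approximation of Betke and Henk [12], and step 2 is the method of [9]. Step 3 combines Lenstra's enlargement of a simplex [13] with shallow cuts [14]. Lemma 5 uses the thinness of polytopes with few vertices, as in [15], and the freezing of constraints from discrepancy theory [16]. Lemma 6 adapts the classical resisting construction of [8].

## 2. Problem statement

Let $f$ be a finite convex function on $\mathbb R^n$ and let $D\subset\mathbb R^n$ be closed and convex with nonempty interior. We minimize $f$ on $D$, assuming that the solution set $X^*$ is nonempty and bounded. This includes the setting of [4]. Denote the optimal value by $f^*$ and put
$$d=n+1,\qquad E=\{(x,\gamma)\in\mathbb R^d:\ x\in D,\ \gamma\ge f(x)\},\qquad h(x,\gamma)=\gamma .$$
The sets $E\cap\{h\le\ell\}$ are bounded. In particular, $E$ contains no line.

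For $v\in\operatorname{int}E$ define the *gap* $\Delta(v)=h(v)-f^*$. The *asymmetry* $\kappa(v)$ is the least $\kappa\ge1$ such that
$$v-(u-v)/\kappa\in E\qquad\text{for all }u\in E\text{ with }h(u)\le h(v).\tag{1}$$
It is finite and is unchanged by invertible affine changes of the variable $x$. For $v=(x,\gamma)$ and $\alpha\ge1$, the definition gives
$$x-(D-x)/\alpha\subset D,\quad \gamma\ge\sup_D f\quad\Longrightarrow\quad\kappa(v)\le\alpha .\tag{2}$$

We measure work by the number of *probes*. A probe of a closed convex set $A$ is specified by a point $p$ and a direction $\xi$.

- If $p\in\operatorname{int}A$, it returns the boundary point of $A$ on the ray $\{p+t\xi:t\ge0\}$ and a nonzero outer normal there, or reports that the ray stays in $A$.
- If $p\notin\operatorname{int}A$, it returns $a\ne0$ with $\langle a,u-p\rangle\le0$ for all $u\in A$.

The method does not control which admissible normal is returned. Steps 2 and 3 of the method in [4] together form one probe of an epigraph.

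## 3. The cutting plane method

Put
$$\sigma=\frac1{2d},\quad \rho=40d^2(d+1),\quad \Lambda=4d^2\rho(1+\rho),\quad N=\lfloor10d\ln(8\Lambda d^3)\rfloor+1 .$$
Thus $N=O(d\ln d)$. For a convex body $M$, write its inscribed ellipsoid of largest volume as $z(M)+B(M)$, where $B(M)$ is centered at the origin.

Given $v\in\operatorname{int}E$, to *test* a point $u\neq v$ means to probe $E$ from $v$ in the direction $u-v$. If $u\in\operatorname{int}E$, it is *accepted*. Otherwise the probe gives a half-space $T\supset E$ supporting $E$ at a point of $[v,u]$, so that $u\notin\operatorname{int}T$.

The method constructs points $v_k=(x_k,\gamma_k)$. Choose any $v_0\in\operatorname{int}E$ and set $k=0$.

**1.** Put $v=v_k$. For $j=1,\dots,d$, choose $\xi_j\ne0$ orthogonal to $a_1,\dots,a_{j-1}$ and probe $E$ from $v$ in both directions $\pm\xi_j$. Let $v+w_j$ be a nearest of the boundary points found. Let $a_j$ be the normal there, scaled so that $\langle a_j,w_j\rangle=1$. Put
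$$Q=\{u:\ |\langle a_j,u-v\rangle|\le\Lambda,\ j=1,\dots,d\}.$$
Let $S_0$ be the simplex whose vertices are $v$ and, for each $j$, one of the points $v\pm w_j$ at which $h\le h(v)$.

**2.** Put $p=v$ and $M=Q\cap\{h\le h(v)\}$. Repeat the following $N$ times. Test $z=z(M)$. If it is accepted, put $p=z$ and replace $M$ by $M\cap\{h\le h(z)\}$. Otherwise replace $M$ by $M\cap T$.

**3.** Put
$$\ell=(1-\sigma)h(p)+\sigma h(v),\qquad S=(1-\sigma)p+\sigma S_0,\qquad M=Q\cap\{h\le\ell\}.$$
Let $\lambda_0,\dots,\lambda_d$ denote the barycentric coordinates with respect to the current simplex $S$. As long as there are $j$ and $u\in z(M)+B(M)/(20d)$ with $|\lambda_j(u)|>2$, test such a point $u$. If it is accepted, substitute it for the $j$th vertex of $S$. Otherwise replace $M$ by $M\cap T$.

**4.** Let $v_{k+1}$ be the centroid of $S$. Discard all planes, all simplices and all other points. Increase $k$ by one and return to step 1.

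One pass through steps 1–4 is called a *cycle*. We first check that it is well defined.

At least one ray of each pair in step 1 leaves $E$, since $E$ contains no line. The scaling of $a_j$ is possible because $v$ is interior. By construction $v\pm w_j\in E$, and the matrix $(\langle a_i,w_j\rangle)$ is triangular with unit diagonal. Hence $y_j=\langle a_j,u-v\rangle$ are affine coordinates. Within a cycle, volumes and the norm $\|\cdot\|_\infty$ are taken in these coordinates, in which $v=0$.

We have $y_j\le1$ on $E$. Together with (1), this gives
$$\|u\|_\infty\le\kappa(v)\qquad\text{for all }u\in E\text{ with }h(u)\le h(v).\tag{3}$$
It also shows that the points $v\pm w_j$ lie in $[-1,1]^d$. Therefore
$$S_0\subset E\cap Q\cap\{h\le h(v)\},\qquad \operatorname{vol}S_0=1/d!\ge(2d)^{-d},\qquad\operatorname{vol}Q=(2\Lambda)^d.\tag{4}$$

Throughout step 2, $p\in\operatorname{int}(E\cap Q)$ and
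$$E\cap Q\cap\{h\le h(p)\}\subset M\subset Q\cap\{h\le h(p)\}.\tag{5}$$
Throughout step 3, with $C=E\cap Q\cap\{h\le\ell\}$,
$$S\subset C\subset M\subset Q\cap\{h\le \ell\}.\tag{6}$$
Each substitution multiplies $\operatorname{vol}S$ by $|\lambda_j(u)|>2$. So $M$ and $S$ always have interior points, and $v_{k+1}\in\operatorname{int}E$. Finiteness of step 3 is proved in Lemma 3.

Two remarks concern the implementation.

First, the auxiliary problems are no longer the linear programs of [4]. They are convex problems of inscribing an ellipsoid in a polytope given by at most $N+2d+1$ inequalities. The search for $j$ and $u$ in step 3 is explicit, since it only requires maximizing affine functions on an ellipsoid.

Second, exact boundary points can be avoided. Suppose that a finite convex penalty $P$ vanishes on $D$ and is positive elsewhere. The values of $f$ and $P$ decide whether $u\in E$. If $u\notin E$, a subgradient of one of them gives a half-space containing $E$ with $u$ on its boundary.

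- In steps 2 and 3 one may accept all $u\in E$ and otherwise use this half-space. All cuts then pass through interior points of $M$, so $M$ keeps a nonempty interior.
- In step 1 one may double or halve a length until $v\pm w_j\in E$ and $v+2w_j\notin E$, and scale the normal at $v+2w_j$ so that $\langle a_j,2w_j\rangle=1$. The cost of this search depends on the length of $w_j$.

Then $\operatorname{vol}S_0=2^{-d}/d!\ge(2d)^{-d}$, and Lemmas 2–4 below hold with the same proofs.

## 4. Convergence of the method

Let $\omega(M)=\operatorname{vol}B(M)$. We use two known facts about a convex body $M\subset\mathbb R^d$. By John's theorem (see [14]),
$$M\subset z(M)+d\,B(M),\qquad\text{and hence}\qquad\omega(M)\ge d^{-d}\operatorname{vol}M.\tag{7}$$
By [9, 17], if the boundary of a half-space $T$ passes through $z(M)$, then $\omega(M\cap T)\le0.845\,\omega(M)$.

**Lemma 1.** *If the interior of a half-space $T$ misses some point of $z(M)+B(M)/(20d)$, then $\omega(M\cap T)\le e^{-1/10}\omega(M)$.*

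**Proof.** After an affine map, $z(M)+B(M)$ is the unit ball. Then $T\subset\{u:\langle a,u\rangle\le\theta\}$ for some unit vector $a$, where $\theta=1/(20d)$. The homothety with center $-a\in M$ and ratio $1/(1+\theta)$ takes $M\cap T$ into $M\cap\{\langle a,u\rangle\le0\}$. Thus
$$\omega(M\cap T)\le0.845(1+\theta)^d\omega(M)\le0.845\,e^{1/20}\omega(M)\le e^{-1/10}\omega(M).\qquad\blacksquare$$

In the next three lemmas, $v=v_k$ and $v'=v_{k+1}$.

**Lemma 2.** *We always have $\ell\le h(v)$. If $\kappa(v)\le\Lambda$, then $\ell-f^*\le\Delta(v)/d$.*

**Proof.** The first assertion follows from $h(p)\le h(v)$.

Let $\kappa(v)\le\Lambda$ and $u^*=(x^*,f^*)$ with $x^*\in X^*$. By (3), $u^*\in Q$. Suppose that $h(p)-f^*>\sigma\Delta(v)$ at the end of step 2. By (4) and (5), $M$ then contains $(1-\sigma)u^*+\sigma S_0$, whose volume is at least $(2d)^{-2d}$. So $\omega(M)\ge(4d^3)^{-d}$ by (7). On the other hand, Lemma 1 and the choice of $N$ give
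$$\omega(M)\le e^{-N/10}(2\Lambda)^d<(4d^3)^{-d}.$$
This contradiction shows that $h(p)-f^*\le\sigma\Delta(v)$. Hence $\ell-f^*\le2\sigma\Delta(v)=\Delta(v)/d$. $\blacksquare$

**Lemma 3.** *Step 3 makes fewer than $N$ tests, and*
$$v'-(u-v')/\rho\in C\qquad\text{for all }u\in C.\tag{8}$$

**Proof.** The ratio $\omega(M)/\operatorname{vol}S$ is initially at most $(2\Lambda)^d(2d)^{2d}$. By (6) and (7), it never falls below $d^{-d}$. An accepted test at least halves it, and any other test multiplies it by at most $e^{-1/10}$. So the number of tests is at most $10d\ln(8\Lambda d^3)<N$.

At termination, $|\lambda_j|\le2$ on $z(M)+B(M)/(20d)$ for every $j$. The functions $\lambda_j$ are affine, so (7) gives $|\lambda_j|\le40d^2$ on $M\supset C$. For $u\in C$ it follows that
$$\lambda_j\Bigl(v'-\frac{u-v'}\rho\Bigr)\ge\frac1{d+1}-\frac{40d^2}\rho=0 .$$
Thus the point in (8) lies in $S\subset C$. $\blacksquare$

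The set $Q$ need not contain a solution when $\kappa(v)>\Lambda$. The next lemma shows that the method corrects this by itself.

**Lemma 4.** *For every $v\in\operatorname{int}E$, we have $\kappa(v')\le(\kappa(v)+\Lambda)/(2d)$.*

**Proof.** Recall that $v=0$ in our coordinates. The point $p'=(1-\sigma)p$ is a vertex of the initial simplex of step 3, so $p'\in C$. By (8), $v'=(p'+\rho p'')/(1+\rho)$ for some $p''\in C$. Since $p,p''\in Q$,
$$\|v'\|_\infty\le\Lambda-\frac{\sigma\Lambda}{1+\rho}=\Lambda-2d\rho .$$

Let $u\in E$ and $h(u)\le h(v')$. Since $h(v')\le\ell\le h(v)$, inequality (3) gives $\|u-v'\|_\infty\le\kappa(v)+\Lambda$. Put $t=2d\rho/(\kappa(v)+\Lambda)<1$. The point $v'+t(u-v')$ lies in $Q$, in $E$ and in $\{h\le\ell\}$, hence in $C$. By (8), $v'-t(u-v')/\rho\in E$. Therefore $\kappa(v')\le\rho/t$, which is the assertion. $\blacksquare$

We can now state the main result.

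**Theorem 1.** *Under the assumptions of Section 2, let $v_0\in\operatorname{int}E$ be arbitrary and put $k_0=\lceil\log_d\kappa(v_0)\rceil$.*

*(a) At most $2d+2N=O(d\ln d)$ probes are made between two complete updates, and only the point $v_k$ is retained.*

*(b) All $x_k$ belong to $D$, and the gaps $\Delta(v_k)$ do not increase. For $k\ge k_0$,*
$$\kappa(v_k)\le\Lambda,\qquad\Delta(v_{k+1})\le\Delta(v_k)/d,\qquad f(x_k)-f^*\le d^{\,k_0-k}\Delta(v_0).$$
*In particular, all limit points of $\{x_k\}$ are solutions.*

*(c) For $0<\varepsilon\le1/2$, a point $x_k\in D$ with $f(x_k)-f^*\le\varepsilon\Delta(v_0)$ is obtained after $O(n\ln(n\kappa(v_0)/\varepsilon))$ probes.*

*The implied constants are absolute, and the method uses neither $\varepsilon$ nor $\kappa(v_0)$.*

**Proof.** Assertion (a) follows from the description of the method and Lemma 3.

Since $v_k\in E$, we have $x_k\in D$ and $f(x_k)-f^*\le\Delta(v_k)$. By Lemma 4,
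$$\kappa(v_{k+1})\le\max\{\kappa(v_k),\Lambda\}/d,$$
so $\kappa(v_k)\le\Lambda$ for all $k\ge k_0$. In every cycle $h(v_{k+1})\le\ell$, so Lemma 2 gives the monotonicity and the estimates in (b). The statement on limit points follows because $D$ is closed and $f$ is continuous.

Finally, accuracy $\varepsilon$ requires at most $2+\log_d(\kappa(v_0)/\varepsilon)$ cycles. Multiplying by the bound in (a) gives (c). $\blacksquare$

For $k\ge k_0$, part (b) also gives the computable estimate $f(x_{k+1})-f^*\le(\gamma_k-\gamma_{k+1})/n$.

## 5. Optimality of the estimates

Consider an arbitrary deterministic method that receives $v_0$, makes probes, and returns a point $\hat x$. Its memory and its computations are unrestricted.

Put $m=n-1$, write $x=(y,t)\in\mathbb R^m\times\mathbb R$, and let $f(x)=t$. The function $f$ is known to the method, and the convex body $D$ is unknown. A probe of $E$ can then be answered using at most one probe of $D$, so we count probes of $D$. We choose the answers during the run and afterwards exhibit a body for which all of them are correct.

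It is convenient to append one last probe from $x_0$ through $\hat x$ (in any direction if $\hat x=x_0$). If $\hat x\in D$, then $\hat x$ lies between $x_0$ and the boundary point returned by this probe.

**Lemma 5.** *Let $n$ be sufficiently large, $q=\lfloor m/100\rfloor$ and $L=\lfloor\frac14\log_{10}m\rfloor$. For every deterministic method that starts at $x_0=0$, $\gamma_0=1/2$ and makes fewer than $qL$ probes, there is a convex body $D=-D$ with $f^*=-1/2$ such that either $\hat x\notin D$ or $f(\hat x)\ge-1/4$.*

**Proof.** Divide the probes, including the appended one, into at most $L$ consecutive blocks of length $q$; the last may be shorter. For $k\le L$ put
$$r_k=10^{-k},\qquad\tau_k=\tfrac18(1+k/L)\le\tfrac14 .$$
Let $U$ be the Euclidean unit ball of $\mathbb R^m$. Write $\operatorname{aconv}A=\operatorname{conv}(A\cup-A)$ and $\pi_z(y,t)=y-tz$.

We maintain a vector $z\in\mathbb R^m$, a finite set $I\subset\mathbb R^n$, and a list of recorded normals $a_i=(g_i,\beta_i)$. Let
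$$W=\{x:\ |\langle a_i,x\rangle|\le1\text{ for all recorded }a_i\}.$$
Initially $z=0$, and $I$ and the list are empty. We shall preserve two properties: $I\subset W$, and $|t|\le\tau_k$ at each point added to $I$ in block $k$.

1) *The answer to a probe.* Let $(p,\xi)$ be a probe in block $k$, and let $z^0$ be the value of $z$ at the beginning of this block. For every normal $a_i$ recorded in a block $l<k$, put $e_i=2^{k-l+1}g_i$. Define
$$\Psi(z)=\sum_i\langle e_i,z-z^0\rangle^2 .$$
Call $e_i$ *frozen* if $|\langle e_i,z-z^0\rangle|\ge1$. Let $H\subset\mathbb R^m$ be the orthogonal complement of the following vectors:

- $\pi_zp$, $\pi_z\xi$, and $\pi_zw$ for all $w$ added to $I$ in the current block;
- the $g_i$ recorded in the current block;
- the frozen $e_i$ and the gradient $\nabla\Psi(z)$;
- the current $z$ and its earlier values after $0,L,2L,\dots$ probes.

In part 2 we show that there is a unit vector $b\in H$ such that
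$$\sum_i\langle e_i,8r_kb\rangle^2\le1,\qquad|\langle b,\pi_zw\rangle|\le r_k/L\quad\text{for all }w\in I.\tag{9}$$
Put
$$z'=z+8r_kb,\qquad A=\operatorname{aconv}\bigl(I\cup(r_kU\times\{0\})\cup\{(z',1)\}\bigr).$$

Consider the linear function $\varphi(x)=t-\langle b,\pi_zx\rangle/(8r_k)$. It vanishes at $(z',1)$, and $|\varphi|\le1/8$ on $r_kU\times\{0\}$. At points of $I$ from the current block, $|\varphi|=|t|\le\tau_k$. At older points of $I$, (9) gives $|\varphi|\le\tau_{k-1}+1/(8L)=\tau_k$. Hence $|\varphi|\le\tau_k$ on $A$. Since $\varphi=t$ on the linear span of $p$ and $\xi$,
$$|t|\le\tau_k\quad\text{on }A\cap\operatorname{span}\{p,\xi\}.\tag{10}$$

Answer the probe as for the body $A\cap W$. If $p$ is interior to this body, let $w$ be the exit point of the ray. Otherwise let $w=p$. The normal is chosen as follows.

- If $w\notin\operatorname{int}W$, return a vector $a=\pm a_i$ with $\langle a,w\rangle\ge1$.
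- Otherwise $w\notin\operatorname{int}A$. Return and record a vector $a=(g,\beta)$ with $\max_{x\in A}\langle a,x\rangle=1\le\langle a,w\rangle$.

A newly recorded normal satisfies
$$\|g\|\le1/r_k,\qquad|\langle a,(z',1)\rangle|\le1.\tag{11}$$
If $p\in\operatorname{int}(A\cap W)$, add to $I$ the exit point $w$ and a point $(1+\eta)p\in A\cap W$ with $\eta>0$. Finally, replace $z$ by $z'$. The inclusion $I\subset W$ persists because a new inequality is valid on $A$. The bound on $|t|$ follows from (10).

2) *Existence of $b$.* At each earlier probe of the current block, $b$ was orthogonal to $\nabla\Psi$ and satisfied (9). So $\Psi$ increased by at most one each time. Thus $\Psi(z)\le q$, and at most $q$ vectors are frozen. The list defining $H$ therefore has at most $5q+4$ members, and $\dim H\ge m/2$.

Let $b$ be uniformly distributed on the unit sphere of $H$. Each block records at most $q$ normals. By (11), the expectation of the sum in (9) is at most
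$$\frac2m\cdot64r_k^2\sum_i\|e_i\|^2\le\frac{512q}m\sum_{j\ge1}\Bigl(\frac4{100}\Bigr)^j<\frac14 .$$
So the first condition in (9) fails with probability less than $1/4$.

By induction, $I$ lies in the absolutely convex hull of $U\times\{0\}$ and the points $(\tilde z,1)$, where $\tilde z$ runs through the values taken by $z$ so far. Hence each $\pi_zw$, $w\in I$, lies in the absolutely convex hull of $U$ and the vectors $\tilde z-z$. Every move of $z$ has length less than one. So each $\tilde z$ is within distance $L$ of one of the values of $z$ after $0,L,2L,\dots$ probes. These values and $z$ itself are orthogonal to $H$. Consequently, the orthogonal projection of $\pi_zw$ on $H$ has length at most $L$.

For a unit vector $e\in H$, the standard estimate for spherical caps gives $\Pr\{|\langle b,e\rangle|>s\}\le2\exp(-s^2\dim H/2)$. Since $|I|\le2qL$ and $r_k^2\ge m^{-1/2}$, the second condition in (9) fails with probability at most
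$$4qL\exp\bigl(-\sqrt m/(4L^4)\bigr).$$
This is less than $1/2$ for large $n$. Hence the required $b$ exists.

3) *The final body.* Let $a_i$ be recorded in block $l$. The later moves of $z$ in block $l$ are orthogonal to $g_i$. In a block $k>l$, the number $\langle e_i,z-z^0\rangle$ starts at zero and changes by at most one per move, by (9). It stops changing once its absolute value is at least one, so its absolute value never exceeds two. Thus $\langle g_i,z\rangle$ changes by at most $2^{l-k}$ over block $k$. By (11), the final vector $z$ satisfies
$$|\langle a_i,(z,1)\rangle|\le1+\sum_{k>l}2^{l-k}\le2 .$$
It follows that
$$D=\operatorname{aconv}\bigl(I\cup(r_LU\times\{0\})\cup\{\tfrac12(z,1)\}\bigr)$$
is a symmetric convex body contained in $W$, with $f^*=-1/2$.

All answers are correct for $D$. If $p$ was declared not interior, the returned normal satisfies $\langle a,x\rangle\le1\le\langle a,p\rangle$ for $x\in D$. If $p$ was declared interior, then $(1+\eta)p\in D$ and $0\in\operatorname{int}D$, so $p\in\operatorname{int}D$. In that case the returned point belongs to $D$ and to the returned support plane, so it is the exit point of the ray.

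Applying (10) to the appended probe shows that $f(\hat x)\ge-1/4$ whenever $\hat x\in D$. $\blacksquare$

**Lemma 6.** *Let $n\ge2$, let $k\ge1$ be an integer, and put $\delta=16^{-k}$. For every deterministic method that starts at $x_0=0$, $\gamma_0=1$ and makes fewer than $km$ probes, there is a convex body $D$ of each of the following two kinds:*

*(a) $\kappa(v_0)\le5$, and either $\hat x\notin D$ or $f(\hat x)-f^*\ge2\delta\,\Delta(v_0)$;*

*(b) $\kappa(v_0)\le10/\delta$, and either $\hat x\notin D$ or $f(\hat x)-f^*\ge\Delta(v_0)/2$.*

**Proof.** 1) We first work in coordinates in which the starting point is $(y,t)=(0,2)$. For sign vectors $s_0,\dots,s_{k-1}\in\{-1,1\}^m$ put
$$c_l=\sum_{i\le l}4^{-i}s_i,\qquad\mu_l=\tfrac8{15}(1-16^{-l}),\qquad G_l(y)=\mu_l+4^{-l}\|y-c_l\|_\infty,$$
$$F_s=\max\{\mu_k,G_0,\dots,G_{k-1}\},\qquad D_s=\{(y,t):F_s(y)\le t\le3\}.$$
For $j>l$ we have $\|c_j-c_l\|_\infty\le4^{-l}/3$. Hence $G_l(c_{k-1})\le\mu_{l+1}$ for all $l<k$, and $\min F_s=\mu_k$. The same inequality gives
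$$G_j-\mu_l\le\bigl(\tfrac8{15}+\tfrac1{12}\bigr)16^{-l}+\tfrac14(G_l-\mu_l),$$
and therefore
$$G_j\le\max\{G_l,\ \mu_l+16^{-l}\}\qquad(j>l).\tag{12}$$
In particular, $\|y\|_\infty-1\le F_s(y)\le\|y\|_\infty+1$. So $(0,2)\in\operatorname{int}D_s$, and $\|y\|_\infty\le4$, $0\le t\le3$ on $D_s$. These bounds show that the homothety with center $(0,2)$ and ratio $-1/5$ takes $D_s$ into itself.

Initially all $km$ signs are free. Before a probe, let $l$ be the first index for which $s_l$ has a free sign. Let $\bar G_l$ be the maximum of $G_l$ over the free signs, and put
$$\bar F=\max\{G_0,\dots,G_{l-1},\bar G_l\},\qquad\bar D=\{(y,t):\bar F(y)\le t\le3\}.$$
Because a sign of $s_l$ is free,
$$\bar F\ge\mu_l+16^{-l}\ge\mu_k+8\delta .$$
By (12), $\bar F$ is the maximum of $F_s$ over all completions $s$ of the signs. Thus $\bar D\subset D_s$ for every completion, and $(0,2)\in\operatorname{int}\bar D$.

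Answer the probe as for the polytope $\bar D$, using the normal of a facet whose inequality is tight at the exit point, or is tight or violated at a noninterior point $p$. Fixing at most one free sign makes this inequality valid for all remaining $D_s$. Since $\bar D\subset D_s$, the answer is correct for all of them. In this way $km$ probes can be answered. By the appended probe, a feasible $\hat x$ has $t\ge\mu_k+8\delta$.

Now replace $t$ by $(t-2)/(2-\mu_k)$. In the new coordinates the start is $0$, and
$$-D_s\subset5D_s,\qquad\min_{D_s}t=-1,\qquad\max_{D_s}t\le1 .$$
A feasible $\hat x$ has $t\ge-1+4\delta$. Since $\Delta(v_0)=2$, implication (2) gives (a).

2) In the new coordinates consider the projective map
$$\Phi(x)=\frac{x}{1+(1-\delta)t}.$$
Its denominator lies in $[\delta,2]$ on $D_s$. It preserves segments and turns an inequality $\langle a,x\rangle\le1$ into $\langle a,x\rangle+(1-\delta)t\le1$. Hence the rule of part 1 applies equally to the polytopes $\Phi(\bar D)\subset\Phi(D_s)$.

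For $D=\Phi(D_s)$ we have $\frac12D_s\subset D\subset\delta^{-1}D_s$, so $-D\subset(10/\delta)D$. Also $f^*=-1/\delta$ and $\max_Df\le1$. By (2), $\kappa(v_0)\le10/\delta$. A feasible $\hat x$ is the image of a point with $t\ge-1+4\delta$, so $f(\hat x)\ge-1/(4\delta)$. Its error is at least
$$\frac3{4\delta}\ge\frac12\Bigl(1+\frac1\delta\Bigr)=\frac{\Delta(v_0)}2,$$
which gives (b). $\blacksquare$

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge5$ and $0<\varepsilon\le1/5$. Suppose that a deterministic method, which learns $D$ only through probes, returns $\hat x\in D$ with $f(\hat x)-f^*\le\varepsilon\Delta(v_0)$ whenever $\kappa(v_0)\le\kappa$. Then in the worst case it makes at least $c\,n\ln(n\kappa/\varepsilon)$ probes. This holds even if $f$ is a known linear function and $D$ is bounded.*

**Proof.** In Lemma 5 we have $\Delta(v_0)=1$ and, by (2), $\kappa(v_0)=1$. The error of a feasible output is at least $1/4>\varepsilon$. So at least $qL\ge c_1n\ln n$ probes are needed, with an absolute $c_1>0$.

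By Lemma 6, at least $k(n-1)$ probes are needed whenever $16^k\le1/\varepsilon$ or $16^k\le\kappa/10$. The number of probes is therefore at least
$$\max\bigl\{c_1n\ln n,\ (n-1)(\log_{16}(1/\varepsilon)-1),\ (n-1)(\log_{16}\kappa-2)\bigr\}.$$
For large $n$, the average of these three numbers is at least $c\,n\ln(n\kappa/\varepsilon)$. $\blacksquare$

**Corollary.** *Let $n\ge n_0$, $\bar\kappa\ge5$ and $0<\beta<1$. Suppose that in every problem a deterministic cycle of at most $J$ probes takes each $v$ with $\kappa(v)\le\bar\kappa$ to a point $v'\in\operatorname{int}E$ with $\kappa(v')\le\bar\kappa$ and $\Delta(v')\le\beta\Delta(v)$. Then $J\ge\frac c3(1-\beta)\,n\ln n$.*

**Proof.** After $\lceil2/(1-\beta)\rceil\le3/(1-\beta)$ cycles, the gap has been multiplied by at most $e^{-2}<1/5$. Apply Theorem 2. $\blacksquare$

By Lemmas 2–4, the cycle of Section 3 has these properties with $\bar\kappa=\Lambda$, $\beta=1/(n+1)$ and $J=O(n\ln n)$, so its length has the least possible order. By Theorems 1 and 2, complete updating increases the worst-case number of probes by at most an absolute constant factor over the best deterministic method, in the range of parameters stated in Theorem 2.

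## References

[1] Veinott A F 1967 The supporting hyperplane method for unimodal programming *Oper. Res.* **15** 147–152

[2] Zabotin I Ya and Yarullin R S 2015 A cutting-plane method based on epigraph approximation with discarding the cutting planes *Autom. Remote Control* **76** 1966–1975

[3] Topkis D M 1970 Cutting-plane methods without nested constraint sets *Oper. Res.* **18** 404–413

[4] Zabotin I Ya and Kazaeva K E The procedure for the complete updating of immersive sets in one cutting plane method (Kazan Federal University)

[5] Ben-Tal A and Nemirovski A 2005 Non-Euclidean restricted memory level method for large-scale convex optimization *Math. Program.* **102** 407–456

[6] Zhou S, Gupta S and Udell M 2018 Limited memory Kelley's method converges for composite convex and submodular objectives arXiv:1807.07531

[7] Lin Z and Zhang Z 2026 Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration arXiv:2609.11480

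[8] Nemirovsky A S and Yudin D B 1983 *Problem Complexity and Method Efficiency in Optimization* (New York: Wiley)

[9] Tarasov S P, Khachiyan L G and Erlikh I I 1988 The method of inscribed ellipsoids *Soviet Math. Dokl.* **37** 226–230

[10] Vaidya P M 1996 A new algorithm for minimizing convex functions over convex sets *Math. Program.* **73** 291–341

[11] Nesterov Yu and Nemirovskii A 1994 *Interior-Point Polynomial Algorithms in Convex Programming* (Philadelphia: SIAM)

[12] Betke U and Henk M 1993 Approximating the volume of convex bodies *Discrete Comput. Geom.* **10** 15–21

[13] Lenstra H W 1983 Integer programming with a fixed number of variables *Math. Oper. Res.* **8** 538–548

[14] Grötschel M, Lovász L and Schrijver A 1988 *Geometric Algorithms and Combinatorial Optimization* (Berlin: Springer)

[15] Bárány I and Füredi Z 1987 Computing the volume is difficult *Discrete Comput. Geom.* **2** 319–326

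[16] Lovett S and Meka R 2015 Constructive discrepancy minimization by walking on the edges *SIAM J. Comput.* **44** 1573–1582

[17] Khachiyan L G 1990 An inequality for the volume of inscribed ellipsoids *Discrete Comput. Geom.* **5** 219–222
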